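# Minimax principal component analysis for Hilbertian functional data with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Lee and Park (2020) obtained rates of convergence for the eigenfunctions and scores of a Hilbert-space-valued process from completely observed curves with at least four moments. In this paper we allow any $2\beta>2$ moments, and $m\ge2$ noisy measurements of each of $n$ centered curves at independent uniform times. For curves of mean-square smoothness $s>0$, and a fixed component with eigengaps above a small constant, we show that the minimax $L_2$ rate for the eigenfunction is
$$n^{-1/q}+(nm)^{-s/(2s+1)}+(nm)^{-2s/(2sq+1)},\qquad q=\max\{2,\beta/(\beta-1)\}.$$
Thus, for bounded $m$, the rate known for light-tailed data is attainable if and only if $2\beta\ge4-2/(2s+1)$. If also $s\ge1/2$ and the variance function is bounded, the minimax rate for the largest score error is $n^{1/(2\beta)}(n^{-1/q}+m^{-1/2})$, where the law of the noise may depend on the curve. The estimators are tuned using the moment order, the smoothness and the gap bound.

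**Keywords:** principal component analysis, functional data, Hilbert space, heavy tails, minimax rate

## 1. Introduction

Functional principal component analysis summarizes a sample of curves by a few eigenfunctions and the associated functional principal component (FPC) scores. For curves with values in a Hilbert space, such as time-varying compositions or densities, Kim *et al.* (2020) proposed an analysis with real-valued eigenfunctions and Hilbertian scores. Their Theorem 2 concerns $n$ completely observed curves with $2\beta\ge4$ moments. It gives the rate $n^{-1/2}$ for the eigenfunctions and $n^{-(\beta-1)/(2\beta)}$ for the largest score error.

In practice each curve is measured with noise at $m$ times. For curves of smoothness $s$, the benchmark rate for a fixed eigenfunction is then $n^{-1/2}+(nm)^{-s/(2s+1)}$. Versions of it, some with logarithmic factors, are due to Hall *et al.* (2006), Cai and Yuan (2010) and Zhou *et al.* (2025). Recently, Yan and Yao (2026) developed a minimax theory for sub-Gaussian curves, Chang and Hu (2026) for bounded manifold-valued curves, and Belhakem (2026) for Gaussian multichannel curves. All of these works assume at least four moments. The robust method of Shao and Yao (2023) tolerates heavier tails, but it targets the eigenfunctions of a modified covariance.

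In this paper we keep the original targets and the original type of moment condition, and let $\beta$ be any number above one. Under uniform random sampling and a fixed eigengap, we find the minimax rate for a fixed eigenfunction for every $\beta>1$, $s>0$ and $m\ge2$, with no logarithmic gap. For $\beta\ge2$ it is the benchmark. For $\beta<2$ it is, to our knowledge, new even for real-valued curves. With sparse data the benchmark survives strictly below four moments, and at a critical moment order a different nonparametric term takes over.

We also find the minimax rate for the largest score error when $s\ge1/2$ and the variance function is bounded. For complete curves we extend Theorem 2 of Kim *et al.* (2020) to all $\beta>1$ and show that both of its rates are optimal.

The main device is a one-sided truncation. In a product of two measurements on the same subject, the size of the first decides the resolution at which the second is smoothed. The second is never truncated, so the bias inherits the smoothness of the curves.

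## 2. Methodology

Let $\mathbb H\neq\{\mathbf 0\}$ be a separable Hilbert space with operations $\oplus,\ominus,\odot$, inner product $\langle\cdot,\cdot\rangle_{\mathbb H}$ and norm $\|\cdot\|_{\mathbb H}$. We write $\|\cdot\|_p$ for the norm of $L_p[0,1]$, also for $\mathbb H$-valued functions, $\langle\cdot,\cdot\rangle$ for the inner product of $L_2=L_2[0,1]$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

### 2.1. Model and conditions

Let $\mathbf X$ be a centered, jointly measurable $\mathbb H$-valued process on $[0,1]$ with $E\|\mathbf X\|_2^2<\infty$. Define $A:L_2\to\mathbb H$ by $Af=\int_0^1f(t)\odot\mathbf X(t)\,dt$, so that $\|A\|_{\rm HS}=\|\mathbf X\|_2$. The autocovariance operator $\mathscr C=E(A^*A)$ has kernel $C(t,u)=E\langle\mathbf X(t),\mathbf X(u)\rangle_{\mathbb H}$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$. The FPC scores of a copy $\mathbf X_i$ are $\boldsymbol\xi_{ij}=A_i\phi_j$.

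For $n$ independent and identically distributed subjects we observe $T_{ik}$ and
$$\mathbf Y_{ik}=\mathbf X_i(T_{ik})\oplus\boldsymbol\varepsilon_{ik},\qquad1\le k\le m,$$
where $m\ge2$. Given $\mathbf X_i$, the pairs $(T_{ik},\mathbf Y_{ik})$ are independent and identically distributed, $T_{ik}$ is uniform on $[0,1]$, and $E(\boldsymbol\varepsilon_{ik}\mid\mathbf X_i,T_{ik})=\mathbf 0$. The law of the error may depend on the curve and the time. We write $(\mathbf X,T,\mathbf Y)$ for a generic triple and put $N=nm$.

Fix $\beta>1$, $s>0$ and $2\le r\le2\beta$. Let $P_D$ be the orthogonal projection onto the piecewise polynomials of degree less than $\lceil s\rceil$ on $D$ equal intervals. Its kernel satisfies $\int P_D(t,u)^2du=P_D(t,t)\le\lceil s\rceil^2D$. We use the following conditions, the last one only for the scores.

- **(A1)** $E\|\mathbf Y\|_{\mathbb H}^{2\beta}\le1$.
- **(A2)** $E\|\mathbf X\ominus P_D\mathbf X\|_2^r\le D^{-sr}$ for all integers $D\ge1$.
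- **(A3)** $\min_{1\le l\le j}(\lambda_l-\lambda_{l+1})\ge\delta>0$.
- **(A4)** $C(t,t)\le1$ for all $t$.

The constants one are a choice of scale. Without noise, (A1) is the condition $E\int\|\mathbf X(t)\|_{\mathbb H}^{2\beta}dt\le1$ used by Kim *et al.* (2020). The weakest case of (A2) is $r=2$, which we call mean-square smoothness; it involves $C$ alone. For $s\le1$, (A2) holds if $E\|\mathbf X(t)\ominus\mathbf X(u)\|_{\mathbb H}^r\le|t-u|^{sr}$.

Put
$$q=\max\Big\{2,\frac{\beta}{\beta-1}\Big\},\qquad\kappa=\frac1r-\frac1{2\beta}\in[0,1/2),$$
$$\rho=n^{-1/q}+N^{-s/(2s+1)}+N^{-s/\{q(s+\kappa)\}}.\tag{2.1}$$
For $\beta\ge2$ the third term is at most the second. For $\beta<2$ and $r=2$ it equals $N^{-2s/(2sq+1)}$. Since $\phi_j$ is defined up to sign, our losses are
$$\operatorname{dist}(\hat\phi_j,\phi_j)=\min_{\zeta=\pm1}\|\hat\phi_j-\zeta\phi_j\|_2,\qquad
\operatorname{err}_j=\min_{\zeta=\pm1}\max_{1\le i\le n}\|\hat{\boldsymbol\xi}_{ij}\ominus\zeta\odot\boldsymbol\xi_{ij}\|_{\mathbb H}.$$
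Unless stated otherwise, $K$ denotes a constant that depends only on $(\beta,s,r)$ and may change from line to line.

We record two consequences of the conditions. Let $R^2=E(\|\mathbf Y\|_{\mathbb H}^2\mid\mathbf X)$. Jensen's inequality and the independence of $\mathbf X$ and $T$ give
$$\|A\|_{\rm HS}\le R,\qquad ER^{2\beta}\le1,\qquad E|Rf(T)|^{2\beta}\le\|f\|_{2\beta}^{2\beta}.\tag{2.2}$$
In particular $\delta\le\lambda_j\le\lambda_1\le1$. Also, $\lambda_j\phi_j(t)=E\langle\mathbf X(t),A\phi_j\rangle_{\mathbb H}$ and $E\|A\phi_j\|_{\mathbb H}^2=\lambda_j$. Hence
$$\phi_j(t)^2\le C(t,t)/\delta\quad\text{a.e.},\qquad\|\phi_j\|_{2\beta}\le\delta^{-1/2}.\tag{2.3}$$

### 2.2. Estimation of the autocovariance operator along a direction

We first estimate $\mathscr Cf$ for a fixed $f\in L_{2\beta}$. As in Yao *et al.* (2005), we use products of distinct measurements on the same subject.

Put $D_h=2^hm$ and $x_h=D_h/N=2^h/n$. Let $h^*$ be the largest $h\ge0$ with $D_h\le N^{1/(2s+1)}$, or zero if there is none. The projections $\Delta_0=P_{D_0}$ and $\Delta_h=P_{D_h}-P_{D_{h-1}}$, $1\le h\le h^*$, have orthogonal ranges.

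For $\beta\ge2$ set $a_h=\infty$. For $\beta<2$ set $a_h=\pi_h^{-1/(2\beta)}$, where
$$\pi_0=x_0,\qquad\pi_h=\max\big\{x_h,\ (x_hD_h^{2s})^{1/(1-2\kappa)}\big\},\quad h\ge1.$$
With $m_1=\lfloor m/2\rfloor$, define $\mathbf U_{ih}\in\mathbb H$ and $V_{ih}:L_2\to\mathbb H$ by
$$\mathbf U_{ih}=\bigoplus_{k\le m_1}\frac{f(T_{ik})I(\|\mathbf Y_{ik}\|_{\mathbb H}\le a_h)}{m_1}\odot\mathbf Y_{ik},\qquad
V_{ih}g=\bigoplus_{k>m_1}\frac{(\Delta_hg)(T_{ik})}{m-m_1}\odot\mathbf Y_{ik}.$$
The estimator of $\mathscr Cf$ is
$$\hat Gf=n^{-1}\sum_{i=1}^n\sum_{h=0}^{h^*}V_{ih}^*\mathbf U_{ih}.\tag{2.4}$$
Its $h$th term lies in the range of $\Delta_h$, so squared errors add over $h$. In the rest of this subsection we write $y=\|\mathbf Y\|_{\mathbb H}$.

*The thresholds.* Let $\beta<2$ and put
$$\sigma_h=x_h^{1/2}a_h^{2-\beta}=x_h^{1/2}\pi_h^{1/q-1/2}.$$
Call a level $h\le h^*$ *coarse* if $\pi_h=x_h$, and *fine* otherwise. Level zero is coarse, and a level $h\ge1$ is coarse exactly when $D_h\le N^{\kappa/(s+\kappa)}$. At coarse levels $\sigma_h=x_h^{1/q}$, which grows geometrically in $h$ and is at most the larger of the first and third terms of (2.1). Thus
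$$\sigma_h=a_h^{2-2\beta}\le\rho\quad(h\text{ coarse}),\qquad\sum_{h\text{ coarse}}\sigma_h^2\le K\rho^2.\tag{2.5}$$

At fine levels $x_h^{1/2}=D_h^{-s}\pi_h^{1/2-\kappa}$, so $\sigma_h=D_h^{-s}\pi_h^{1/q-\kappa}$. For fixed $N$ this expression is a multiple of a power of $D_h$, and is therefore monotone on the range $N^{\kappa/(s+\kappa)}\le D_h\le N^{1/(2s+1)}$. Its values at the left and right ends are the third and second terms of (2.1), respectively. With $r'=r/(r-1)\le2$ we have $1/q-\kappa=1/r'-1/(2\beta)$, and so
$$\sigma_h=D_h^{-s}a_h^{1-2\beta/r'}\le\rho\quad(h\text{ fine}).\tag{2.6}$$

Finally, $\pi_{h+1}\ge2\pi_h$, so the $a_h$ decrease geometrically. For $u,z>0$ it follows that
$$\sum_{h:\,a_h\ge z}a_h^{-u}\le K_uz^{-u},\qquad\sum_{h:\,a_h<z}a_h^{u}\le K_uz^{u},\tag{2.7}$$
where $K_u$ depends only on $u$ and $\beta$.

*The variance.* Given $\mathbf X$, the quantities $\mathbf U_h$ and $V_h$ are independent. The operator $V_h$ is an average of at least $m/2$ conditionally independent terms. Each has conditional mean $A\Delta_h$ and squared Hilbert–Schmidt norm $\Delta_h(T,T)y^2\le KD_hy^2$. Together with Jensen's inequality for $\mathbf U_h$, this gives
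$$E(\|V_h\|_{\rm HS}^2\mid\mathbf X)\le K2^hR^2,\qquad
E(\|\mathbf U_h\|_{\mathbb H}^2\mid\mathbf X)\le E\{f(T)^2y^2I(y\le a_h)\mid\mathbf X\}.$$
Therefore
$$E\|\hat Gf-E\hat Gf\|_2^2\le KE\Big\{R^2f(T)^2y^2\sum_hx_hI(y\le a_h)\Big\}.\tag{2.8}$$

For $\beta<2$, (2.5) and (2.6) give $x_h\le\rho^2a_h^{-(4-2\beta)}$. By (2.7), the right side of (2.8) is at most $K\rho^2E\{R^2f(T)^2y^{2\beta-2}\}$. For $\beta\ge2$, we have $\sum_hx_h\le2x_{h^*}\le2\rho^2$, and the right side is at most $K\rho^2E\{R^2f(T)^2y^2\}$. In both cases Hölder's inequality, (A1) and (2.2) yield the bound $K\rho^2\|f\|_{2\beta}^2$.

*The bias.* Conditioning on $\mathbf X$, we get
$$\mathscr Cf-E\hat Gf=(I-P_{D_{h^*}})\mathscr Cf+\sum_{h=0}^{h^*}b_h,\qquad
b_h=E\{f(T)I(y>a_h)\Delta_hA^*\mathbf Y\}.$$
By the Cauchy–Schwarz inequality and (A2), the first term has norm at most $D_{h^*}^{-s}\|f\|_2\le2^s\rho\|f\|_2$. The $b_h$ vanish for $\beta\ge2$, so let $\beta<2$.

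At a coarse level, Hölder's inequality and (2.2) give
$$\|b_h\|_2\le a_h^{2-2\beta}E\{R|f(T)|y^{2\beta-1}\}\le\sigma_h\|f\|_{2\beta}.$$
By (2.5), the squares of these norms sum to at most $K\rho^2\|f\|_{2\beta}^2$.

At a fine level, $\|\Delta_hA^*\|_{\rm HS}\le\|\mathbf X\ominus P_{D_{h-1}}\mathbf X\|_2$, and this variable is independent of $T$. Hölder's inequality and (A2) give
$$\|b_h\|_2\le2^sD_h^{-s}\|f\|_r\,\big\{Ey^{r'}I(y>a_h)\big\}^{1/r'}.$$
Using (2.6), and then (2.7) with $u=2\beta-r'>0$, we obtain
$$\sum_{h\text{ fine}}\|b_h\|_2^{r'}\le K(\rho\|f\|_r)^{r'}E\Big\{y^{r'}\sum_{h:\,a_h<y}a_h^{2\beta-r'}\Big\}\le K(\rho\|f\|_r)^{r'}Ey^{2\beta}.$$
Since $r'\le2$ and $r\le2\beta$, the squares of these norms also sum to at most $K\rho^2\|f\|_{2\beta}^2$. We have proved the following.

**Proposition 1.** *Assume (A1) and (A2). Then $E\|\hat Gf-\mathscr Cf\|_2^2\le K\rho^2\|f\|_{2\beta}^2$ for every $f\in L_{2\beta}$.*

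**Remark 1.** For $\beta<2$, the same bounds with one threshold for all levels give only the nonparametric term $N^{-s/(sq+1)}$. This is larger by a power of $N$ than both nonparametric terms of (2.1). When those two terms coincide, all fine levels have the same $\sigma_h$. Summing over levels before taking expectations is what avoids a logarithm in that case.

### 2.3. Estimation of eigenfunctions

We now refine a crude pilot estimator by a fixed number of Newton steps based on (2.4). Such corrections are classical, see Bickel (1975) for example. Chang and Hu (2026) also estimate the action of a covariance operator on pilot directions, for bounded data.

Let $\gamma=\min\{\beta-1,s,1\}/64$ and $L=\lceil1/(2\gamma)\rceil$, and suppose that $\delta\ge n^{-\gamma}$. Form disjoint groups of subjects, numbered $0,\dots,L$, each of size $\lfloor n/(L+1)\rfloor$. We may assume that $n$ exceeds a constant depending on $(\beta,s,r)$, because $\rho^2\ge1/n$ and the loss of a unit vector is bounded. If any step below is undefined, the estimator is taken to be the constant function one.

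*The pilot.* Put $a=n^{1/16}$, $D=\lceil n^{1/8}\rceil$ and $\bar{\mathbf Y}=I(\|\mathbf Y\|_{\mathbb H}\le a)\odot\mathbf Y$. Let $\tilde{\mathscr C}$ be the operator whose kernel is the symmetrized average, over group 0, of
$$\langle\bar{\mathbf Y}_{i1},\bar{\mathbf Y}_{i2}\rangle_{\mathbb H}\,P_D(t,T_{i1})P_D(u,T_{i2}).\tag{2.9}$$
Its mean is $P_DE(\bar A^*\bar A)P_D$, where $\bar A$ corresponds to the curve $E(\bar{\mathbf Y}\mid\mathbf X,T=\cdot)$. We have $E\|\bar A\|_{\rm HS}^2\le1$ and $E\|A-\bar A\|_{\rm HS}^2\le a^{2-2\beta}$. Hence $\|E\tilde{\mathscr C}-\mathscr C\|_{\rm HS}\le2a^{1-\beta}+2D^{-s}$.

Each kernel (2.9) has Hilbert–Schmidt norm at most $Kn^{1/4}$. An average of $k$ independent centered Hilbertian variables, each of norm at most $B$, exceeds $x$ in norm with probability at most $2\exp\{-kx^2/(2B^2)\}$ (Pinelis, 1994). Taking $x=n^{-1/8}$, we see that
$$\mathcal E=\{\|\tilde{\mathscr C}-\mathscr C\|_{\rm HS}\le5n^{-4\gamma}\}\qquad\text{satisfies}\qquad P(\mathcal E^c)\le K/n.$$

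Write $(\lambda,\phi)=(\lambda_j,\phi_j)$. Let $\tilde\lambda$ be the $j$th largest eigenvalue of $\tilde{\mathscr C}$, with unit eigenfunction $\tilde\phi$. Let $S$ be the inverse of $\tilde\lambda-\tilde{\mathscr C}$ on the orthogonal complement of $\tilde\phi$, with $S\tilde\phi=0$. Then
$$S(\tilde\lambda-\tilde{\mathscr C})g=g-\langle g,\tilde\phi\rangle\tilde\phi,\qquad g\in L_2.\tag{2.10}$$
On $\mathcal E$, the min–max principle shows that each ordered eigenvalue moves by at most $5n^{-4\gamma}\le\delta/4$. Thus $S$ is well defined and has operator norm at most $2/\delta$. Applying (2.10) to $g=\phi$ and choosing the sign of $\phi$, we get $\|\tilde\phi-\phi\|_2\le Kn^{-3\gamma}$. By (2.3), on $\mathcal E$ the function $\phi$ therefore belongs to the closed convex set
$$\mathcal K=\{f\in L_2:\ \|f\|_{2\beta}\le\delta^{-1/2},\ \|f-\tilde\phi\|_2\le n^{-2\gamma}\}.$$

*The refinement.* Let $\Pi(f)$ be the point of $\mathcal K$ nearest to $f$ in $L_2$, rescaled to unit $L_2$ norm. Projection onto $\mathcal K$ does not increase the distance to $\phi$, and rescaling at most doubles it. Elements of $\mathcal K$ have $L_2$ norm at least $1/2$. Hence, on $\mathcal E$,
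$$\|\Pi(f)\|_{2\beta}\le2\delta^{-1/2},\qquad\|\Pi(f)-\phi\|_2\le\min\{4n^{-2\gamma},\,2\|f-\phi\|_2\}.\tag{2.11}$$
Start from $f_0=\Pi(\tilde\phi)$. For $1\le k\le L$, compute $g_k=\hat Gf_{k-1}$ from group $k$ and put
$$f_k'=f_{k-1}+S\big(g_k-\langle g_k,f_{k-1}\rangle f_{k-1}\big),\qquad f_k=\Pi(f_k').$$
The estimator is $\hat\phi_j=f_L$.

To analyze one step on $\mathcal E$, write $f=f_{k-1}$, $e=f-\phi$ and $w=g_k-\mathscr Cf$. Since $\|f\|_2=1$ and $(\mathscr C-\lambda)\phi=0$,
$$\mathscr Cf-\langle\mathscr Cf,f\rangle f=(\mathscr C-\lambda)e-\langle(\mathscr C-\lambda)e,e\rangle f.$$
Combining this with (2.10) gives
$$f_k'-\phi=\langle e,\tilde\phi\rangle\tilde\phi+S\big\{(\mathscr C-\tilde{\mathscr C}+\tilde\lambda-\lambda)e-\langle(\mathscr C-\lambda)e,e\rangle f+w-\langle w,f\rangle f\big\}.$$
Here $\langle e,\tilde\phi\rangle=-\|e\|_2^2/2+\langle e,\tilde\phi-\phi\rangle$. Using (2.11) and $\delta\ge n^{-\gamma}$, we obtain
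$$\|f_k-\phi\|_2\le Kn^{-\gamma}\|e\|_2+4\delta^{-1}\|w\|_2.$$

Conditionally on groups $0,\dots,k-1$, Proposition 1 and (2.11) bound the mean of $\|w\|_2^2$ by $K\delta^{-1}\rho^2$. Thus $u_k=E\{\|f_k-\phi\|_2^2I(\mathcal E)\}$ satisfies
$$u_k\le Kn^{-2\gamma}u_{k-1}+K\delta^{-3}\rho^2.$$
After $L$ steps, $u_L\le K(n^{-1}+\delta^{-3}\rho^2)$. The event $\mathcal E^c$ adds at most $K/n\le K\rho^2$ to the risk. This proves our first theorem.

**Theorem 1.** *Let $\beta>1$, $s>0$, $2\le r\le2\beta$ and $m\ge2$. Assume (A1)–(A3) with $\delta\ge n^{-\gamma}$. Then*
$$E\operatorname{dist}(\hat\phi_j,\phi_j)^2\le K\delta^{-3}\rho^2,$$
*where $K$ depends only on $(\beta,s,r)$.*

The theorem allows $j$ to grow with $n$ as long as $\delta\ge n^{-\gamma}$. We do not claim that the dependence on $\delta$ is sharp, and we have not optimized $\gamma$.

### 2.4. Estimation of functional principal component scores

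In this subsection $\delta$ is fixed and $K$ may depend on it. We use the Marcinkiewicz–Zygmund inequality: for independent centered Hilbertian variables $W_k$ and $p\ge1$,
$$E\Big\|\sum_kW_k\Big\|^p\le K_p\,E\Big(\sum_k\|W_k\|^2\Big)^{p/2}.\tag{2.12}$$
It follows from symmetrization and the Khintchine–Kahane inequality (Ledoux and Talagrand, 1991).

Assume (A4), so that $|\phi_j|\le\delta^{-1/2}$ by (2.3). Compute the estimator of Theorem 1 from each half of the subjects. Choose the sign of the second so that the two have a nonnegative inner product, and then clip both to $[-\delta^{-1/2},\delta^{-1/2}]$. Let $\hat f_i$ be the resulting function from the half that does not contain subject $i$, and set
$$\hat{\boldsymbol\xi}_{ij}=\bigoplus_{k=1}^m\frac{\hat f_i(T_{ik})}m\odot\mathbf Y_{ik}.\tag{2.13}$$

The norm of $\hat{\boldsymbol\xi}_{ij}\ominus A_i\hat f_i$ does not depend on the sign of $\hat f_i$. We may therefore apply (2.12) conditionally on $\mathbf X_i$ and the other half, which gives $E\|\hat{\boldsymbol\xi}_{ij}\ominus A_i\hat f_i\|_{\mathbb H}^{2\beta}\le Km^{-\beta}$. The expected maximum of these norms is then at most $Kn^{1/(2\beta)}m^{-1/2}$.

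Let $d_1,d_2$ be the losses of the two eigenfunction estimators, and give $\phi_j$ the sign nearest to the first. After alignment the two estimators are within $d_1+d_2$ of each other, and clipping does not increase the distance to $\phi_j$. Hence
$$\max_i\|A_i(\hat f_i-\phi_j)\|_{\mathbb H}\le(2d_1+d_2)\max_i\|A_i\|_{\rm HS}.$$
By (2.2), $E\max_i\|A_i\|_{\rm HS}^2\le n^{1/\beta}$. Theorem 1 and the Cauchy–Schwarz inequality bound the mean of the right side by $Kn^{1/(2\beta)}\rho$.

For complete curves, Kim *et al.* (2020) use the eigenfunctions $\hat\phi_j$ of $\hat{\mathscr C}=n^{-1}\sum_iA_i^*A_i$ and the scores $A_i\hat\phi_j$. With $p=\min\{\beta,2\}$, (2.12) gives $E\|\hat{\mathscr C}-\mathscr C\|_{\rm HS}^p\le Kn^{1-p}=Kn^{-p/q}$. We have $\operatorname{dist}(\hat\phi_j,\phi_j)\le2\sqrt2\,\delta^{-1}\|\hat{\mathscr C}-\mathscr C\|_{\rm HS}$ (Bosq, 2000, Lemma 4.3), and $\operatorname{err}_j\le\operatorname{dist}(\hat\phi_j,\phi_j)\max_i\|A_i\|_{\rm HS}$. We collect these findings.

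**Theorem 2.** *Let $\beta>1$ and fix $\delta>0$.*

*(i) Under (A1)–(A4), the estimators (2.13) satisfy $E\operatorname{err}_j\le Kn^{1/(2\beta)}(\rho+m^{-1/2})$ for all large $n$ and all $m\ge2$.*

*(ii) Suppose that the curves are completely observed, that $E\int\|\mathbf X(t)\|_{\mathbb H}^{2\beta}dt\le1$ and that (A3) holds. Then the estimators of Kim et al. (2020) satisfy $\operatorname{dist}(\hat\phi_j,\phi_j)=O_p(n^{-1/q})$ and $\operatorname{err}_j=O_p(n^{1/(2\beta)-1/q})$, uniformly over these laws.*

For $\beta\ge2$, part (ii) is their Theorem 2.

## 3. Optimality

We fix $j$ and let the positive constants $c,K$ depend on $(j,\beta,s,r)$. It suffices to construct real-valued curves and errors, and to multiply them by a unit vector of $\mathbb H$.

We use two facts from Tsybakov (2009, Lemma 2.6 and Theorem 2.12). First, the affinity $\int\min(dQ,dQ')$ is at least $e^{-\mathrm{KL}(Q,Q')}/2$, where KL is the Kullback–Leibler divergence. Second, suppose that laws indexed by $\theta\in\{-1,1\}^D$ have affinity at least $c$ whenever the indices differ in one coordinate. Then, by Assouad's lemma, every estimator of $\theta$ gets at least $cD/2$ coordinates wrong in expectation for some $\theta$.

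### 3.1. Lower bounds for eigenfunctions

Let $\psi_1,\dots,\psi_j$ be orthonormal $C^\infty$ functions supported in $(0,1/2)$. Take a $C^\infty$ function $\chi$ supported in $(0,1)$ with $\int\chi^2=2$, and put
$$g_\theta(t)=\sum_{l=1}^D\theta_l\,\chi(2Dt-D-l+1).$$
Then $g_\theta$ is supported in $(1/2,1)$, $\|g_\theta\|_2=1$ and $\|g_\theta\|_\infty\le K$. By Taylor's theorem, for every $D'\ge1$,
$$\|g_\theta-P_{D'}g_\theta\|_2\le K\min\{1,(D/D')^{\lceil s\rceil}\}\le K(D/D')^s.$$

Let $\pi,\alpha,\mu\in(0,1]$. Take independent random signs $\zeta,\zeta_1,\zeta_2,\dots,\omega$, all of mean zero except that $E\omega=\mu$. Set $X=\eta\zeta Z$ for a small constant $\eta>0$, where the type of $Z$ is drawn independently of the signs:
$$Z=\begin{cases}4\sum_{l<j}l\zeta_l\psi_l&\text{with probability }1/4\quad\text{(type 1)},\\
2\psi_j&\text{with probability }1/4\quad\text{(type 2)},\\
\pi^{-1/(2\beta)}(\psi_j+\alpha\omega g_\theta)&\text{with probability }\pi/4\quad\text{(type 3)},\\
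0&\text{otherwise.}\end{cases}$$
The errors are independent $N(0,\eta^2)$. Conditions (A1) and (A4) hold when $\eta$ is small enough. So does (A2), provided that
$$\pi^\kappa\alpha D^s\le1.\tag{3.1}$$

The functions $\psi_l$, $l<j$, are eigenfunctions with eigenvalues $4l^2\eta^2$. On the span of $\psi_j$ and $g_\theta$, the operator $\mathscr C$ has the matrix
$$\eta^2\begin{pmatrix}1+v&v\alpha\mu\\v\alpha\mu&v\alpha^2\end{pmatrix},\qquad v=\pi^{1-1/\beta}/4.$$
The two eigenvalues of this matrix lie in $[0,3\eta^2/2]$ and differ by at least $\eta^2$. Thus (A3) holds for every $\delta\le\eta^2$. The $j$th eigenfunction is $\phi_\theta=\psi_j\cos\vartheta+g_\theta\sin\vartheta$, where
$$\tan2\vartheta=\frac{2v\alpha\mu}{1+v-v\alpha^2}\le\frac12,\qquad\sin\vartheta\ge c\,\pi^{1-1/\beta}\alpha\mu.$$
If $\theta$ and $\theta'$ differ in $k$ coordinates, then
$$\operatorname{dist}(\phi_\theta,\phi_{\theta'})=2\sqrt{k/D}\,\sin\vartheta.\tag{3.2}$$

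We use four choices of parameters, each satisfying (3.1).

| Case | $D$ | $\pi$ | $\alpha$ | $\mu$ | Order of $\sin\vartheta$ |
|---|---|---|---|---|---|
| (a) $\beta\ge2$ | $1$ | $1$ | $1$ | $1/(2\sqrt n)$ | $n^{-1/q}$ |
| (b) $\beta<2$ | $1$ | $1/n$ | $1$ | $1$ | $n^{-1/q}$ |
| (c) all $\beta$ | $\lceil N^{1/(2s+1)}\rceil$ | $1$ | $D^{-s}$ | $1$ | $N^{-s/(2s+1)}$ |
| (d) $\beta<2$ | $\lfloor N^{\kappa/(s+\kappa)}\rfloor$ | $D/N$ | $1$ | $1$ | $N^{-s/\{q(s+\kappa)\}}$ |

Let $\theta$ and $\theta'$ differ in one coordinate.

- In (a), the change only reverses the bias of $\omega$. The divergence is at most $Kn\mu^2\le K$, even if the curves are revealed.
- In (b), generate both samples from the same types, signs, times and errors. The curves and the data agree unless a subject of type 3 occurs, which has probability at most $1/4$.
- In (c), reveal the types and signs. The Gaussian errors give a divergence of at most $KN\alpha^2/D\le K$.
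- In (d), couple the samples as in (b). The data agree unless a subject of type 3 is measured in the interval of length $1/(2D)$ on which $g_\theta$ and $g_{\theta'}$ differ. This has probability at most $N\pi/(8D)=1/8$.

In each case the affinity is at least $c$. Given any estimator $\hat\phi_j$, let $\hat\theta$ minimize $\operatorname{dist}(\hat\phi_j,\phi_\theta)$ over $\theta$. Then $\operatorname{dist}(\hat\phi_j,\phi_\theta)\ge\operatorname{dist}(\phi_{\hat\theta},\phi_\theta)/2$. The number of wrong coordinates of $\hat\theta$ is at most $D$, so Assouad's lemma shows that, for some $\theta$, it is at least $cD$ with probability at least $c$. By (3.2), $\operatorname{dist}(\hat\phi_j,\phi_\theta)\ge c\sin\vartheta$ on that event. The largest applicable entry in the last column of the table is of order $\rho$.

### 3.2. Lower bounds for scores

In case (a) or (b), add a type 4 with probability $1/(4n)$, taken from the zero type. For this type let $Z=n^{1/(2\beta)}(\psi_j+\zeta_jg_1)$, where $g_1$ is $g_\theta$ for $D=1$ and $\theta=1$. This adds at most $\eta^2/4$ times the identity to the matrix above. The eigenfunction is unchanged, and (A1)–(A4) still hold for small $\eta$.

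The score of a type 4 curve has absolute value
$$\eta n^{1/(2\beta)}(\cos\vartheta+\zeta_j\theta\sin\vartheta).$$
For the same curve, the values under $\theta=1$ and $\theta=-1$ differ by $2\eta n^{1/(2\beta)}\sin\vartheta$.

Condition on the set of type 4 subjects. Its law does not depend on $\theta$, and it is nonempty with probability at least $1-e^{-1/4}$. For the other subjects, conditioning multiplies the probability of type 3 by at most $4/3$. The two joint laws of curves and data therefore still have affinity at least $c$. At every outcome with a type 4 subject, any estimator has $\operatorname{err}_j\ge\eta n^{1/(2\beta)}\sin\vartheta$ for at least one value of $\theta$. Integrating against the minimum of the two laws, we find that under one of them $\operatorname{err}_j\ge cn^{1/(2\beta)-1/q}$ with probability at least $c$.

For the term in $m$, replace type 3 by the zero curve. Let type 4 now have $Z=n^{1/(2\beta)}W\psi_j$ with $W\sim N(0,1)$, and errors $N(0,\eta^2n^{1/\beta})$. Whether a subject has this type is almost surely determined by its curve, so the model of Section 2.1 applies. Conditions (A1)–(A4) hold for small $\eta$, and $\phi_j=\psi_j$.

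Given the data, types and signs, the variable $W$ of a type 4 subject is normal with variance $\{1+\sum_k\psi_j(T_{ik})^2\}^{-1}\ge c/m$. Its conditional density is at most $K\sqrt m$. Any estimator thus misses $|W|$ by at least $cm^{-1/2}$ with conditional probability at least $1/2$. The score has absolute value $\eta n^{1/(2\beta)}|W|$, which completes the proof of the next theorem.

**Theorem 3.** *Fix $j$, $\beta>1$, $s>0$ and $2\le r\le2\beta$. There exist $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$, all $n,m\ge2$ and all estimators,*
$$\sup P\{\operatorname{dist}(\hat\phi_j,\phi_j)\ge c\rho\}\ge c,\qquad
\sup P\{\operatorname{err}_j\ge cn^{1/(2\beta)}(n^{-1/q}+m^{-1/2})\}\ge c,$$
*where the suprema are over the laws satisfying (A1)–(A4). For completely observed curves both bounds hold with the terms involving $m$ deleted.*

### 3.3. Minimax rates

The bounds for the scores match when $s\ge1/2$. In that case $s/(2s+1)\ge1/(q+2)$. Also $s/\{q(s+\kappa)\}\ge1/(q+2)$, because $q\kappa\le1$. Moreover, $N^{-1/(q+2)}$ is a weighted geometric mean of $n^{-1/q}$ and $m^{-1/2}$. Hence $\rho\le3(n^{-1/q}+m^{-1/2})$. Theorems 1–3 now give the main result.

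**Theorem 4.** *Fix $j$, $\beta>1$, $s>0$, $2\le r\le2\beta$ and $0<\delta\le\delta_0$. As $n\to\infty$, uniformly in $m\ge2$ and in $\mathbb H$,*
$$\inf_{\hat\phi_j}\ \sup_{\text{(A1)–(A3)}}E\operatorname{dist}(\hat\phi_j,\phi_j)^2\asymp n^{-2/q}+(nm)^{-2s/(2s+1)}+(nm)^{-2s/\{q(s+\kappa)\}}.$$
*If $s\ge1/2$, then also*
$$\inf_{\hat{\boldsymbol\xi}_{1j},\dots,\hat{\boldsymbol\xi}_{nj}}\ \sup_{\text{(A1)–(A4)}}E\operatorname{err}_j\asymp n^{1/(2\beta)}\big(n^{-1/q}+m^{-1/2}\big).$$
*For completely observed curves, both rates in Theorem 2(ii) are minimax in probability.*

**Remark 2.** Let $m$ be bounded. For $r=2$, the light-tailed rate $n^{-s/(2s+1)}$ is attainable if and only if $2\beta\ge4-2/(2s+1)$. For curves as rough as Brownian motion, where $s=1/2$, the requirement is exactly three moments. For $r=2\beta$ the third term of (2.1) is dominated by the first, and the requirement becomes $2\beta\ge4-2/(s+1)$.

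**Remark 3.** Let $s\ge1/2$. The score rate $n^{-(\beta-1)/(2\beta)}$ of Kim *et al.* (2020) is attainable over our class if and only if $\beta\ge2$ and $m$ is at least of order $n$. The minimax score risk tends to zero if and only if $2\beta>3$ and $m/n^{1/\beta}\to\infty$. For $s<1/2$ our upper and lower bounds for the scores need not match.

**Remark 4.** The first term of (2.1) is the usual rate for a mean with $\beta$ moments, and case (b) follows the rare-atom argument of Devroye *et al.* (2016). Case (c) is the standard reduction to nonparametric regression, used for eigenfunctions by Hall *et al.* (2006) and Belhakem (2026). The third term has a different source. It comes from curves that are both large and oscillating, and so rare that their pooled measurement times miss a fixed fraction of the oscillations.

## 4. Two special cases

The eigenfunction estimator uses the responses only through their norms and within-subject inner products. For compositional vectors in the Aitchison geometry (Aitchison, 1986), these are the Euclidean norms and inner products of the centered log ratios. The moment in (A1) is finite exactly when the logarithm of the smallest observed proportion has $2\beta$ moments. Heavy tails thus correspond to proportions that are occasionally very near zero.

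For densities on $[0,1]$ (van den Boogaart *et al.*, 2014), one uses the $L_2$ norms and inner products of $\log f-\int\log f$. In both spaces, (2.13) is a weighted sum of the transformed responses, mapped back to the original space.

## 5. Multivariate extension

Let $\mathbf X=(\mathbf X^{(1)},\dots,\mathbf X^{(d)})$ take values in $\mathbb H^d$, with all coordinates measured at each time. In the multivariate analysis of Kim *et al.* (2020), the eigenfunctions are $\mathbb R^d$-valued and $A\mathbf f=\bigoplus_k\int f_k(t)\odot\mathbf X^{(k)}(t)\,dt$. Read (A1) and (A2) with the norm of $\mathbb H^d$ and with $P_D$ acting on each coordinate. Read (A4) as $E\|\mathbf X(t)\|_{\mathbb H^d}^2\le1$.

In the estimators, replace $f(T)\odot\mathbf Y$ by $\bigoplus_kf_k(T)\odot\mathbf Y^{(k)}$, whose norm is at most $|\mathbf f(T)|\,\|\mathbf Y\|_{\mathbb H^d}$. Replace the inner product in (2.9) by the $d\times d$ matrix of inner products of coordinates, whose Frobenius norm is at most the product of the two norms. Clip vector-valued functions radially.

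A term of $V_h$ then has squared Hilbert–Schmidt norm $\Delta_h(T,T)\|\mathbf Y\|_{\mathbb H^d}^2$, and (2.2) and (2.3) follow by summing over coordinates. No other step of Section 2 changes. The lower bounds follow by setting all coordinates but one to zero.

**Theorem 5.** *With these conventions, Theorems 1–4 hold for multivariate Hilbertian functional data, with constants that do not depend on $d$.*
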